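# The Stay-at-Home Bandit: A Universal Plug-in for Bayesian Optimization with Movement Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that every Bayesian Optimization (BO) policy, batched or fully sequential, can be run with little movement and almost unchanged regret. Our plug-in visits a few of the designs that a policy requests, takes extra measurements there, and converts the surplus into answers for all other requests. Under Gaussian noise, the regret on each function in a ball of the reproducing kernel Hilbert space grows by a factor of only $1+o(1)$. The traveler makes $\tilde O(\gamma_T)$ stops, where $\gamma_T$ is the maximum information gain. For every kernel, every metric and every number of batches, we determine up to logarithmic factors how far such a plug-in must travel, and ours attains this distance. The guarantees extend to sub-Gaussian noise at a logarithmic price.

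## 1 Introduction

Bayesian Optimization (BO) searches for the maximum of an expensive black-box function through a sequence of experiments. Often the change from one design to the next has a price of its own: a reactor must be reheated, a tool refitted, or a survey vessel relocated. Standard acquisition rules ignore these movement costs and may cross the design space at every step.

Chen and Al Kontar (2024) proposed to treat movement with a plug-in. An existing algorithm selects a batch of designs, and the traveler visits them along a Traveling Salesman Problem (TSP) path. The regret is inherited from the algorithm. With few batches, $T$ experiments in dimension $d$ then cost $\tilde O(T^{1-1/d})$ in movement. Two difficulties remain. The approach does nothing for sequential rules, such as the usual forms of expected improvement and Thompson sampling. Also, as its authors point out, movement can outgrow regret in high dimensions.

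Both difficulties come from visiting every requested design. Skipping a design is delicate, since the policy expects an observation there. If we answer with a model's prediction, the same estimation error enters many answers, and the guarantees of the policy no longer apply.

We show that this correlation can be cancelled exactly. Extra measurements form a stock of information, from which a fresh observation can be withdrawn at a design that was never visited. The traveler then moves only to restock.

Our contributions are the following. (1) We give one plug-in that runs an arbitrary policy with $\tilde O(\gamma_T)$ stops. It nearly preserves the distribution of the policy's whole run, and its regret on each individual function (Theorem 2). (2) We identify a quantity, the *travel gain*, that is the optimal movement cost for every kernel, metric and number of batches, among plug-ins that visit only requested designs (Theorems 2 and 4). For Matérn kernels this restriction can be dropped (Theorem 5). (3) In dimension $d$ with $N$ batches, the movement is $\tilde O(\min\{N,\gamma_T\}^{1/d}\gamma_T^{1-1/d})$. This never exceeds the regret rate $\tilde O(\sqrt{T\gamma_T})$, which answers the closing question of Chen and Al Kontar. (4) We extend the plug-in to conditionally sub-Gaussian noise with unknown distribution (Theorem 7).

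## 2 Related Work

**BO with Movement Costs.** The closest work is Chen and Al Kontar (2024), from which we take the plug-in viewpoint and the routing of each batch. SnAKe (Folch et al., 2022) also plans routes through candidate designs. For adversarial bandits, Dekel et al. (2014) and Koren et al. (2017) determine minimax rates with switching and movement costs. Our objective is a fixed function, and we preserve the behavior of a given policy.

**Algorithms That Rarely Switch.** Abbasi-Yadkori et al. (2011) give a rarely switching optimistic algorithm for linear bandits. MINI (Calandriello et al., 2022) modifies the upper confidence bound and expected improvement rules to use $\tilde O(\gamma_T)$ distinct designs. Choi et al. (2026) control the travel of an optimistic rule by making it persist at its target. Each of these redesigns a particular algorithm and reproves its worst-case bound. For finitely many arms, an arbitrary policy can be served from queues of stored rewards, as in Joulani et al. (2013). Queues do not help when a policy never repeats a design.

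**Borrowed Tools.** One fixed Gaussian linear experiment can simulate another when its information matrix is larger (Hansen and Torgersen, 1974). Splitting a Gaussian statistic into independent parts is known as data thinning (Neufeld et al., 2024), and our restocking update is pathwise conditioning (Wilson et al., 2020). Our choice of stops adapts the barrier method for spectral sparsification (Batson et al., 2012), in the online form of Cohen et al. (2016). Potentials based on trace powers appear in Lee and Sun (2015). Sparsification is normally used to compress data already at hand. Here it decides which data need to be collected at all.

## 3 Setting the Stage

### 3.1 Problem Setup

Let $(M,c)$ be a metric space of diameter $D<\infty$, and let the traveler start at $x_0\in M$. To avoid measurability issues we take $M$ countable, so a cube is represented by its rational points. Evaluating a design $x$ returns $f(x)$ plus noise and incurs regret $r(x)=\sup_M f-f(x)$.

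**Assumption 1.** The kernel satisfies $k(x,x)\le1$, and $\|f\|_{\mathcal H_k}\le B$ for a known $B\ge1$, where $\mathcal H_k$ is the reproducing kernel Hilbert space of $k$.

**Assumption 2.** The noise variables are independent $\mathcal N(0,1)$.

Any known variance reduces to this case by scaling. Section 5.3.2 relaxes Assumption 2.

### 3.2 Policies and Plug-ins

A *policy* $\pi$ issues $T\ge3$ requests $x_1,\dots,x_T$ in at most $N$ batches. Each batch may depend on a random seed and on the answers to earlier batches. A sequential policy has $N=T$. The *transcript* consists of the seed, the requests and the answers. In the *direct run*, each request is answered by evaluating it. We write $R_T^\pi(f)$ for the expected cumulative regret of the direct run.

A *plug-in* receives a batch, makes any evaluations it likes, and answers every request before it receives the next batch. It knows nothing about $\pi$ beyond the requests so far. We call it

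- *faithful* if, for every $\pi$ and every $f$ satisfying Assumption 1, the transcript is within total variation distance $1/10$ of that of the direct run;
- *local* if it evaluates only designs that have already been requested.

The plug-in of Chen and Al Kontar is faithful and local. We write $C_T$ for the expected distance traveled in answering all $T$ requests, $R_T$ for the expected regret of the first $T$ actual evaluations, and $L_T=R_T+C_T$.

### 3.3 Information Gain

For $V\subseteq M$, let
$$\gamma_T(V)=\sup_{x_1,\dots,x_T\in V}\tfrac12\log\det(I+B^2K),$$
where $K$ is the Gram matrix of the chosen points and $\gamma_T(\emptyset)=0$. Put $\gamma_T=\gamma_T(M)$ and $\ell=\log(1+B^2T)$. For positive semidefinite $E,F$ and $a\ge1$, we use the standard inequalities
$$\log\det(I+E+F)\le\log\det(I+E)+\log\det(I+F),\qquad \log\det(I+aF)\le a\log\det(I+F).\tag{1}$$

For finite $S\subseteq M$, let $\sigma_S(x)$ be the distance in $\mathcal H_k$ from $k(x,\cdot)$ to the span of $\{k(z,\cdot):z\in S\}$. Then
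$$2\gamma_T(V)\le |S|\,\ell+B^2T\sup_{x\in V}\sigma_S^2(x).\tag{2}$$
To see this, split $K$ into the Gram matrices of the projections onto that span and of the residuals. The first has rank at most $|S|$ and eigenvalues at most $T$. Apply (1), and bound the log-determinant of the second by a trace.

### 3.4 Asymptotic Notations

The constants in Theorem 2 are absolute. Elsewhere they may depend on $k$, $B$, the space and the noise level. A tilde hides powers of $\log T$.

## 4 A Simple Framework: Stay Longer and Skip More

The plug-in keeps a random estimate $g_t$ of $f$ and a kernel $\kappa_t$ that describes its error. Extra measurements reduce $\kappa_t$ by the usual Gaussian process update. Answering a request without a visit increases $\kappa_t$ by the same update with weight $-1$. Where the stock is plentiful, the traveler visits rarely and stays long.

**Algorithm 1: Restock and Skip**

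**Input:** $(M,c)$, $k$, $B$, $T$ and a tolerance $\epsilon\in(0,1]$.

Set $\eta=\epsilon^2/(16B^2\ell)$, $p=\lceil8\ell\rceil$ and $\kappa_0=(k+1)/\eta$. Draw $g_0\sim\mathcal{GP}(0,\kappa_0)$. For each batch, do the following.

1. **Select.** For each request $x_t$ in order, let $u_t=\kappa_{t-1}(x_t,x_t)$ and $m_t=\lfloor\epsilon/(8pu_t)\rfloor$. Draw a count $n_t$:
   - if $m_t\ge2$, take $n_t=m_t$ with probability $(1+\epsilon)/m_t$, and $n_t=0$ otherwise;
   - if $m_t\le1$, take $n_t=2$ with probability $\epsilon$, and $n_t=1$ otherwise.

   With $w_t=n_t-1$, set
   $$\kappa_t(x,x')=\kappa_{t-1}(x,x')-\frac{w_t\,\kappa_{t-1}(x,x_t)\,\kappa_{t-1}(x_t,x')}{1+w_tu_t}.$$

2. **Travel.** The requests with $n_t\ge1$ are the *stops*. Build a minimum spanning tree on them and the current location, and visit them in depth-first order. At stop $x_t$, collect observations $y_{t,1},\dots,y_{t,n_t}$.

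3. **Answer.** For each request in order, answer $\tilde y_t=y_{t,1}$ if $n_t\ge1$. Otherwise answer $\tilde y_t=g_{t-1}(x_t)+\sqrt{1-u_t}\,\xi_t$, with a fresh $\xi_t\sim\mathcal N(0,1)$. Set
   $$g_t=g_{t-1}+\frac{\kappa_{t-1}(\cdot,x_t)}{1+w_tu_t}\Big(\sum_{j\le n_t}y_{t,j}-\tilde y_t-w_t\,g_{t-1}(x_t)\Big).$$

The function $g_0$ is needed only at requested designs and can be sampled as they arrive. Request $t$ therefore takes $O(t^2)$ arithmetic operations, as in ordinary Gaussian process regression.

## 5 Theoretical Results: You Travel Only as Much as You Learn

### 5.1 Travel Gain

Information forces long trips only when it is spread over distant places. The next definition measures this at each scale. A set is *$\rho$-separated* if its points are at mutual distances at least $\rho$.

**Definition 1 (Travel Gain).** For $z\in M$ and $\rho>0$, let $G(\rho,z)$ be the supremum of $\gamma_T(V_1\cup\dots\cup V_N)$ over finite $\rho$-separated sets $V_i\subseteq\{x:c(x,z)\ge2\rho\}$. Define
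$$G(\rho)=\inf_{z\in M}G(\rho,z),\qquad \Lambda_T(N)=\sup_{0<\rho\le D}\rho\,G(\rho).$$

One may think of $z$ as a home base, and of $V_i$ as the distant places visited in batch $i$.

**Theorem 2.** Under Assumptions 1 and 2, Algorithm 1 is local and faithful. For every policy $\pi$ with at most $N$ batches, the following hold.

(a) It makes at least $T$ evaluations, and $(1+\epsilon)T$ in expectation.

(b) The transcript is within total variation distance $\epsilon/10$ of that of the direct run. A set of transcripts with probability $\beta$ in the direct run has probability at most $e^\epsilon\beta+T^{-2}$.

(c) $R_T\le e^{2\epsilon}R_T^\pi(f)+2B/T$.

(d) The expected number of stops is $O(\epsilon^{-5}\ell^2(\gamma_T+\ell))$, and
$$C_T=O\big(\epsilon^{-5}\ell^3(\Lambda_T(N)+D)\big).$$

Parts (a) and (d) hold whatever the observations are.

*Proof.* **Step 1: the stock.** Let $\phi(x)=(k(x,\cdot),1)\in\mathcal H_k\oplus\mathbb R$ and $\phi_t=\phi(x_t)$. Define
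$$A_t=\eta I+\sum_{s\le t}w_s\,\phi_s\otimes\phi_s.$$
All traces and determinants below can be computed on the finite-dimensional span of the $\phi_s$.

We have $w_t=-1$ only if $m_t\ge2$, and then $u_t\le\epsilon/(16p)<1$. Thus $1+w_tu_t>0$. By induction and the Sherman–Morrison formula, $A_t$ is positive definite and $\kappa_t(x,x')=\langle\phi(x),A_t^{-1}\phi(x')\rangle$. In particular $u_t>0$, so the algorithm is well defined.

Testing $A_T$ on the vector $(0,1)$ gives $\sum_t(n_t-1)>-\eta\ge-1$. Hence $\sum_tn_t\ge T$. Each $n_t$ has conditional mean $1+\epsilon$, which proves (a).

**Step 2: an ideal run.** The counts of a batch do not depend on its observations. We may therefore analyze the algorithm as if it selected, evaluated and answered one request at a time. Let $\mathbb P$ be the law of the actual run. Let $\mathbb P'$ be the law when $g_0$ is drawn from $\mathcal{GP}(f,\kappa_0)$ and nothing else changes.

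Let $\mathcal F_t$ be generated by the policy's seed and $(n_s,\tilde y_s)_{s\le t}$. Both $\kappa_t$ and $x_{t+1}$ are $\mathcal F_t$-measurable. We claim that under $\mathbb P'$, given $\mathcal F_t$, the error $e_t=g_t-f$ has law $\mathcal{GP}(0,\kappa_t)$.

This holds for $t=0$. For the inductive step, condition on $\mathcal F_{t-1}$ and $n_t$. Write $e,\kappa,x,u,w$ for $e_{t-1},\kappa_{t-1},x_t,u_t,w_t$.

If $n_t=0$, then
$$\tilde y_t-f(x)=e(x)+\sqrt{1-u}\,\xi_t,\qquad e_t=e-\frac{\kappa(\cdot,x)}{\sqrt{1-u}}\,\xi_t.$$
These are jointly Gaussian and centered. The first has variance $1$, and the second has covariance $\kappa_t$. Their cross-covariance is $\kappa(\cdot,x)-\kappa(\cdot,x)=0$, so they are independent.

If $n_t\ge1$, let $\zeta\sim\mathcal N(0,w)$ be the total noise in $y_{t,2},\dots,y_{t,n_t}$. Then
$$e_t=e+\frac{\kappa(\cdot,x)}{1+wu}\big(\zeta-w\,e(x)\big).$$
This is centered Gaussian with covariance $\kappa_t$, and it is independent of $\tilde y_t=y_{t,1}$.

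The claim follows. In both cases $\tilde y_t$ is conditionally $\mathcal N(f(x_t),1)$. So under $\mathbb P'$ the transcript has exactly the law of the direct run.

**Step 3: back to the actual run.** Let $\delta$ be the norm of $f$ in the space $\mathcal H_{\kappa_0}$. Then $\delta^2\le\eta B^2=\epsilon^2/(16\ell)$. By the Cameron–Martin theorem, $\log(d\mathbb P/d\mathbb P')$ has law $\mathcal N(\delta^2/2,\delta^2)$ under $\mathbb P$.

The total variation distance between $\mathbb P$ and $\mathbb P'$ is therefore at most $\delta/\sqrt{2\pi}\le\epsilon/10$. The log-likelihood ratio exceeds $\epsilon$ with probability at most $\exp(-\epsilon^2/(8\delta^2))\le T^{-2}$. Hence every function $Z$ of the run with values in $[0,1]$ satisfies
$$\mathbb EZ\le e^\epsilon\,\mathbb E'Z+T^{-2}.\tag{3}$$
This proves (b).

The regret of the first $T$ evaluations lies in $[0,2BT]$ and is at most $\sum_tn_tr(x_t)$. By Step 2, this sum has mean $(1+\epsilon)R^\pi_T(f)$ under $\mathbb P'$. Applying (3) proves (c).

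**Step 4: the stock keeps a fixed share of all deposits.** From now on we use only the rule for drawing $n_t$. Call request $t$ a *deposit* if $w_t\ge1$, and let
$$U_t=\eta I+\sum_{s\le t}\max\{w_s,0\}\,\phi_s\otimes\phi_s\succeq A_t.$$
We show that, with probability at least $1-T^{-2}$,
$$U_t\preceq(8/\epsilon)A_t\quad\text{for all }t\le T.\tag{4}$$

Put $Y_t=A_t^{-1/2}U_tA_t^{-1/2}\succeq I$ and $\Phi_t=\operatorname{tr}(Y_t^p-I)$. Fix $t$ and write
$$Y=Y_{t-1},\quad X=Y-I,\quad v=A_{t-1}^{-1/2}\phi_t/\sqrt u,\quad Q=(I+wu\,v\otimes v)^{-1}.$$
Here $v$ is a unit vector, so $Q^j=I+((1+wu)^{-j}-1)\,v\otimes v$. We use the inequality of Lieb and Thirring (1976): $\operatorname{tr}((EF)^j)\le\operatorname{tr}(E^jF^j)$ for positive semidefinite matrices $E,F$ and integers $j\ge1$.

If $w=-1$, then $U_t=U_{t-1}$, so $Y_t$ is similar to $YQ$. Thus
$$\Phi_t-\Phi_{t-1}\le\big((1-u)^{-p}-1\big)\langle v,Y^pv\rangle\le\frac{pu}{1-pu}\langle v,Y^pv\rangle.$$

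If $w\ge0$, then $U_t-A_t=U_{t-1}-A_{t-1}$, so $Y_t-I$ is similar to $XQ$. Expand the $p$-th power binomially and use $1-(1+wu)^{-j}\ge jwu/(1+pwu)$ for $j\le p$. This gives
$$\Phi_t-\Phi_{t-1}\le-\sum_{j=1}^p\binom pj\frac{jwu}{1+pwu}\langle v,X^jv\rangle=-\frac{pwu}{1+pwu}\langle v,XY^{p-1}v\rangle.$$

When $m_t\le1$, only the second case occurs, and the potential cannot increase. When $m_t\ge2$, we have $pwu\le\epsilon/8$ and $pu\le\epsilon/16$. Let $\alpha$ be the conditional probability that $w=-1$. Then $\max\{w,0\}$ has conditional mean $\alpha+\epsilon$. The conditional mean of $\Phi_t-\Phi_{t-1}$ is at most $pu\langle v,\psi(Y)v\rangle$, where for $y\ge1$
$$\psi(y)=\frac{\alpha\,y^p}{1-\epsilon/16}-\frac{\alpha+\epsilon}{1+\epsilon/8}(y-1)y^{p-1}\le y^{p-1}\Big(2-\frac{\epsilon y}2\Big)\le2(4/\epsilon)^{p-1}.$$
The first inequality uses $\alpha/(1-\epsilon/16)\le\alpha+\epsilon/8$ and $\alpha+3\epsilon/4\le(\alpha+\epsilon)/(1+\epsilon/8)\le2$.

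It follows that $\mathbb E\|Y_t\|^p\le1+\mathbb E\Phi_t\le(T+1)(4/\epsilon)^p$. By Markov's inequality and a union bound, (4) fails with probability at most $T(T+1)2^{-p}\le T^{-2}$.

**Step 5: every selection of stops is informative.** Suppose some requests are *marked*, each mark being decided before the corresponding $n_t$ is drawn. Suppose the set $V$ of designs at marked stops always satisfies $\gamma_T(V)\le\Gamma$, for a constant $\Gamma$. We claim that
$$\mathbb E[\text{number of marked stops}]=O\big(\epsilon^{-5}\ell^2(\Gamma+\ell)\big).\tag{5}$$

Every deposit has $w_tu_t\ge\epsilon/(24p)$. Indeed, if $m_t\ge2$ then $w_t\ge(m_t+1)/3$, and if $m_t\le1$ then $u_t>\epsilon/(16p)$. On the event (4), every deposit therefore satisfies
$$w_t\langle\phi_t,U_{t-1}^{-1}\phi_t\rangle\ge\epsilon^2/(192p).$$
Removing other deposits from $U_{t-1}$ only increases the left side. Let $\mathcal I$ be the set of marked deposits. Adding them in time order gives
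$$\log\det\Big(I+\eta^{-1}\sum_{t\in\mathcal I}w_t\,\phi_t\otimes\phi_t\Big)\ge\frac{\epsilon^2|\mathcal I|}{200p}.$$

Counted with multiplicity, the sum has at most $T'=\sum_tn_t$ terms. Split them into at most $1+T'/T$ blocks of size at most $T$. The Gram matrix of a block has the form $K+\mathbf 1\mathbf 1^\top$. By (1), the log-determinant is at most
$$(1+T'/T)\cdot16\ell\epsilon^{-2}\cdot(2\Gamma+\ell).$$
Since $\mathbb ET'\le2T$, and $|\mathcal I|\le T$ even when (4) fails, we get $\mathbb E|\mathcal I|=O(\epsilon^{-4}\ell^2(\Gamma+\ell))$. Finally, the conditional probability of a deposit is always at least $\epsilon$ times that of a stop. This proves (5). Marking every request gives the first part of (d).

**Step 6: the route.** Fix $\rho\le D$, and choose $z$ with $G(\rho,z)\le G(\rho)+1$. Mark a request if it is at distance at least $2\rho$ from $z$, and at least $\rho$ from all earlier marked stops of its batch. Let $q_i$ be the number of marked stops in batch $i$. By Definition 1, (5) applies to $\sum_iq_i$ with $\Gamma=G(\rho)+1$.

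The stops of batch $i$ are covered by $q_i$ balls of radius $\rho$ and the *home ball* $\{x:c(x,z)<2\rho\}$. If a finite set is covered by $q$ sets of diameter at most $4\rho$, its minimum spanning tree has at most $q-1$ edges longer than $4\rho$. The tree of batch $i$ thus has at most $q_i$ such edges, plus one if the batch starts outside the home ball.

A start outside the home ball is either the initial location or a stop of the previous batch $i'$ that had stops. In the second case $q_{i'}\ge1$, and each $i'$ is charged at most once by a batch with stops. So all the trees together have at most $1+2\sum_iq_i$ edges longer than $4\rho$.

Apply this at the scales $\rho_j=2^{-j}D$ for $0\le j\le\lceil\log_2(4T)\rceil$. The trees have at most $T$ edges, so those of length at most $D/T$ contribute at most $D$. Every other edge has length in some interval $(4\rho_j,8\rho_j]$. A depth-first route is at most twice as long as its tree. Hence
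$$C_T\le2D+\sum_j\rho_j\cdot O\big(\epsilon^{-5}\ell^2(G(\rho_j)+\ell)\big)=O\big(\epsilon^{-5}\ell^3(\Lambda_T(N)+D)\big).\qquad\square$$

**Remark 3.** Taking $\epsilon=1/\log T$ makes the regret factor $1+o(1)$ at a logarithmic cost in movement. Part (b) concerns the whole transcript, so it also transfers guarantees on recommendations, stopping rules and confidence sets. The policy need not use the kernel $k$, or any surrogate at all.

### 5.2 No Plug-in Travels Much Less

Both lower bounds for plug-ins use the following observation.

$(\star)$ Suppose a fixed list of requests contains $x$ at least $m$ times in batch $i$. Suppose $\|f\|_{\mathcal H_k}\le B$ and $mf(x)^2\ge16$. For a faithful plug-in, the laws of the answers through batch $i$ under $f$ and under the zero function are at total variation distance at least $3/4$.

Indeed, in the direct run this distance is at least that between $\mathcal N(0,1)$ and $\mathcal N(4,1)$, which exceeds $0.95$. Each law then moves by at most $1/10$. Below, a list with fewer than $T$ requests is padded by repeating its last request.

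**Theorem 4.** Fix any kernel, any metric and any $N$. For every faithful local plug-in, there is a policy with at most $N$ batches such that, when $f=0$,
$$C_T\ge\frac{\Lambda_T(N)}{8(\ell+32)}-D.$$

*Proof.* Choose $\rho\le D$ with $\rho G(\rho)\ge\Lambda_T(N)/2$, and let $n=\lfloor G(\rho)/(\ell+32)\rfloor\le T$. It suffices to force $C_T\ge\rho n/4$, and we may assume $n\ge1$. Put $\tau=32n/(B^2T)$.

For each $z$, Definition 1 provides an admissible union $V(z)$ with $2\gamma_T(V(z))\ge G(\rho)$. By (2),
$$\sigma_S^2\le\tau\text{ on }V(z)\quad\Longrightarrow\quad|S|\ge n.\tag{6}$$

We construct disjoint sets $S_1,S_2,\dots$, at most $N$ in number and with at most $n$ points in total, such that
$$\sigma^2_{(S_1\cup\dots\cup S_i)\setminus\{x\}}(x)\ge\tau\quad\text{for every }x\in S_i.\tag{7}$$

*Case $N\ge n/4$.* Let $z_0=x_0$. For $1\le i\le\lceil n/4\rceil$, use (6) to pick $z_i\in V(z_{i-1})$ with $\sigma^2_{\{z_1,\dots,z_{i-1}\}}(z_i)>\tau$. Set $S_i=\{z_i\}$. Note that $c(z_{i-1},z_i)\ge2\rho$.

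*Case $N<n/4$.* Write $V(x_0)=V_1\cup\dots\cup V_N$. We use the classical maximal-volume choice. In turn, pick $S_i\subseteq V_i$, disjoint from the earlier sets, to maximize $\det(K_{S_1\cup\dots\cup S_i}/\tau)$, where an empty determinant is $1$. Adding a point $x$ to a set $S$ multiplies this determinant by $\sigma_S^2(x)/\tau$. Maximality therefore gives (7), and also $\sigma^2_{S_1\cup\dots\cup S_i}\le\tau$ on $V_i$. By (6), at least $n$ points are chosen. Keep exactly $n$ of them, which preserves (7).

In batch $i$, the policy requests each point of $S_i$ exactly $\lfloor T/n\rfloor$ times. Fix $x\in S_i$. By (7), some function $f_x$ of norm $B$ vanishes at all other points of $S_1\cup\dots\cup S_i$ and has $f_x(x)^2\ge B^2\tau$. Thus $\lfloor T/n\rfloor f_x(x)^2\ge16$.

A local plug-in behaves identically under $f_x$ and under $0$ through batch $i$, unless it evaluates $x$ during that batch. By $(\star)$, it does so with probability at least $3/4$ when $f=0$.

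In the first case, both $z_{i-1}$ and $z_i$ are visited in their batches with probability at least $1/2$. Hence $C_T\ge\rho n/4$. In the second case each $S_i$ is $\rho$-separated, so $C_T\ge\rho(3n/4-N)\ge\rho n/2$. $\square$

Algorithm 1 selects its stops without looking at the metric. Theorems 2 and 4 show that this one selection rule is nearly optimal for all metrics at once.

A plug-in that is not local could stock up at designs it merely expects to be requested. For Matérn kernels, this does not improve the rate.

**Theorem 5.** Let $M$ be the Euclidean unit cube in dimension $d$, and let $k$ be a Matérn kernel of smoothness $\nu$. Put $\bar\gamma=T^{d/(2\nu+d)}$.

(a) Consider a faithful plug-in that, for every policy and $f$, makes at most $AT$ evaluations in expectation, with $A$ constant. For some policy with at most $N$ batches and $f=0$, it has $C_T=\Omega(\min\{N,\bar\gamma\}^{1/d}\bar\gamma^{1-1/d})$.

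(b) Any algorithm with expected regret at most $\bar R=o(T)$ for all $f$ in Assumption 1 has expected movement $\Omega((T/\bar R)^{(d-1)/\nu})$ when $f=0$.

*Proof.* We use the standard bump functions (Bull, 2011). Divide the cube into $h^d$ equal cells, and call the concentric cube of half the side length the *core* of a cell. The norm of $\mathcal H_k$ is equivalent to the Sobolev norm of order $\nu+d/2$. Rescaling a smooth bump thus gives functions $f_j$ of norm at most $B$, supported in core $j$, with $0\le f_j\le a$ and value $a$ at the center. Here $a=a_0h^{-\nu}$ for a constant $a_0>0$.

(a) Take $h=\lceil(C_1T)^{1/(2\nu+d)}\rceil$, with the constant $C_1$ so large that
$$h^d\ge100Aa^2T\quad\text{and}\quad h^d\ge20\cdot4^da^2T.$$
Let $m=\lceil16/a^2\rceil$ and $n=\lfloor T/m\rfloor=\Theta(\bar\gamma)$. The policy uses $N'=\min\{N,n\}$ batches, each with $b=\lfloor n/N'\rfloor$ *slots*. For each slot it draws an independent uniform cell and requests its center $m$ times.

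Fix a slot of batch $i$, with cell $j$. Compare the run under $0$ with the run under $f_j$, including the random list of requests in the outcome. Under $0$, the cell $j$ is independent of what happens before batch $i$. The expected number of earlier evaluations in its core is therefore at most $AT/h^d$.

The relative entropy between the two runs before batch $i$ is thus at most $a^2AT/(2h^d)\le1/200$. By Pinsker's inequality, they can be coupled to agree until then except with probability $1/20$. They continue to agree during batch $i$ unless core $j$ is visited. Since $(\star)$ holds for every fixed list, under $0$ this core is visited during batch $i$ with probability at least $7/10$. Consequently, with probability at least $2/5$, this happens for at least half the slots of the batch.

Let $\rho=(20b)^{-1/d}/4$, so that $\rho\ge1/h$. Call a slot *isolated* if its core is at distance at least $\rho$ from the batch's starting location and from the cores of its other slots. A slot fails to be isolated with probability at most $b(2\rho+2/h)^d\le1/20$. So with probability at least $4/5$, at least $3b/4$ slots are isolated.

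With probability at least $1/5$, the traveler therefore visits at least $b/4$ isolated cores and covers distance at least $\rho b/4$. Summing over batches gives $C_T=\Omega(N'b^{1-1/d})$, as claimed.

(b) Take the largest $h$ with $aT/2>\bar R$. If core $j$ were missed with probability at least $1/2$ under $0$, the same would hold under $f_j$, and the regret would exceed $\bar R$. So at least $h^d/2$ cores are visited on average. They are $1/(2h)$ apart, which forces movement $\Omega(h^{d-1})$. $\square$

### 5.3 Convergence Guarantees

#### 5.3.1 Theory for BO

**Corollary 6.** Under Assumptions 1 and 2, in any bounded metric space, every policy can be run with
$$L_T\le(1+o(1))\,R_T^\pi(f)+\tilde O(\gamma_T).$$
If $\rho$-separated sets have $O(\rho^{-d})$ points for some $d\ge1$, then
$$C_T=\tilde O\big(\min\{N,\gamma_T\}^{1/d}\,\gamma_T^{1-1/d}\big).$$

*Proof.* Always $G(\rho)\le\gamma_T$, so $\Lambda_T(N)\le D\gamma_T$. Under the packing condition, (2) with $S=V$ also gives $G(\rho)=O(N\ell\rho^{-d})$. A weighted geometric mean of the two bounds yields $\rho G(\rho)=O((N\ell)^{1/d}\gamma_T^{1-1/d})$. Apply Theorem 2 with $\epsilon=1/\log T$. $\square$

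On the cube, $\gamma_T=O(\log^{d+1}T)$ for the squared exponential kernel (Srinivas et al., 2010). Every policy can then be run with polylogarithmic total movement.

For Matérn kernels, $\gamma_T=\tilde O(T^{d/(2\nu+d)})$ (Vakili et al., 2021), so Corollary 6 matches Theorem 5(a) for every $N$. The batched pure exploration (BPE) policy of Li and Scarlett (2022) has regret $\tilde O(\sqrt{T\gamma_T})$ with $O(\log\log T)$ batches. The movement bounds compare as follows, up to logarithms.

| Policy | TSP through every request | Algorithm 1 |
|---|---|---|
| Any sequential policy | $T$ | $T^{d/(2\nu+d)}$ |
| BPE | $T^{1-1/d}$ | $T^{(d-1)/(2\nu+d)}$ |

With BPE we obtain $L_T=\tilde O(\sqrt{T\gamma_T})$ in every dimension, which removes the term $T^{1-1/d}$ from the bound of Chen and Al Kontar. By Theorem 5(b), no algorithm with this regret has a smaller movement exponent.

#### 5.3.2 Theory for Other Bandit Settings

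Linear bandits with $q$ features and $q$-armed bandits both have $\gamma_T\le q\ell/2$ by (2). Every policy for these problems can therefore be run with $\tilde O(q)$ switches.

We now allow the noise to be conditionally mean-zero and $R$-sub-Gaussian, with an unknown distribution that may depend on the past. The idea is to turn a few raw observations into one Gaussian observation. Signed kernels were used for related reductions by Lou et al. (2024).

**Theorem 7.** Replace Assumption 2 by conditionally $R$-sub-Gaussian noise. Let $J=\lceil3\log_2T\rceil+1$ and $s=3\sqrt J(B+2R\sqrt J)$. Let $R^{\pi,s}_T(f)$ be the regret of the direct run of $\pi$ under $\mathcal N(0,s^2)$ noise. Then $\pi$ can be run with the bounds of Theorem 2(d) and
$$R_T\le J\big(e^{2\epsilon}R_T^{\pi,s}(f)+4s/T\big).$$

*Proof.* Condition on the past, and take raw observations $y_1,\dots,y_J$ at a design $x$. Put $\theta=f(x)/s$. Let $\varphi$ be the standard normal density and $H_j$ the Hermite polynomials, so that $\varphi(z-\theta)=\varphi(z)\sum_{j\ge0}H_j(z)\theta^j/j!$. Define
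$$W(z)=\sum_{j=1}^J\frac{H_j(z)}{j!}\,\frac{y_1\cdots y_j}{s^j},\qquad \chi(z)=\varphi(z)(1+W(z)).$$
Then $\int\chi=1$. Output a draw from the density proportional to the positive part of $\chi$. This density is within $2\int\chi_-$ of $\chi$ in $L^1$, where $\chi_-$ is the negative part.

Let $Z$ be an independent standard normal variable. Iterated conditioning gives $\mathbb E[y_1\cdots y_j]=f(x)^j$. Since $|\theta|\le1/2$ and $\mathbb E|H_j(Z)|\le\sqrt{j!}$, the function $\mathbb E\chi$ is within $2^{-J}$ of $\varphi(\cdot-\theta)$ in $L^1$.

Gaussian hypercontractivity gives $\|H_j(Z)\|_J\le J^{j/2}\sqrt{j!}$ (Janson, 1997, Chapter 5). The sub-Gaussian moment bound and iterated conditioning give $\|y_1\cdots y_j\|_J\le(B+2R\sqrt J)^j$. Hence $\|W(Z)\|_J\le\sum_{j\ge1}3^{-j}=1/2$, and
$$\mathbb E\int\chi_-=\mathbb E\,(1+W(Z))_-\le\mathbb E|W(Z)|^J\le2^{-J}.$$
The output is therefore within total variation distance $2^{1-J}\le T^{-3}$ of $\mathcal N(\theta,1)$.

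Run Algorithm 1 on $f/s$ with norm bound $1$, using this procedure for each evaluation and multiplying the answers by $s$. Repeated measurements cost no movement, and Theorem 2(d) holds for arbitrary observations. The first $T$ converted evaluations can be coupled with exact Gaussian ones except with probability $T^{-2}$. By Theorem 2(c), their expected regret is at most $e^{2\epsilon}R_T^{\pi,s}(f)+4s/T$. Each uses $J$ raw evaluations, which gives the bound. $\square$

Since $s=O(\log T)$, any regret bound that is polynomial in the noise level transfers up to logarithmic factors, once the policy is tuned to noise level $s$.

## 6 Conclusion and Discussion of Future Work

An arbitrary BO policy can be served from about $\gamma_T$ stops with almost no change in its behavior. The travel gain determines, up to logarithmic factors, how long the route through those stops must be. Movement can thus be handled separately from the choice of acquisition rule, even for sequential rules.

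Our regret and movement bounds hold in expectation. We have not optimized the powers of $\ell$ and $1/\epsilon$, and we have not tested the method numerically. The plug-in also needs a valid kernel and norm bound. Future work could ask whether these can be learned along the way, and whether the factor $1+o(1)$ can be kept when the noise distribution is unknown.
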